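# The Fan-KKM Theorem on Complete Riemannian Manifolds with a Strictly Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, Fan's noncompact KKM theorem is proved on every complete $n$-dimensional Riemannian manifold that carries a continuous strictly convex function. It is also proved on complete manifolds without closed geodesics whose sectional curvature is everywhere $\ge 0$ or everywhere $\le -1$. The manifolds covered need not be contractible, and KKM maps on them need not have the finite intersection property. The covering condition is imposed only on sets of at most $n+1$ points. This number is optimal, and the condition is strictly weaker than the usual one already on the Hadamard manifold $H^2\times\mathbb R$. Finally, existence theorems for coercive equilibrium and fixed point problems on these manifolds are derived.

**Key Words and Phrases:** KKM map, Riemannian manifold, convex hull, closed geodesic, equilibrium problem.

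**2020 Mathematics Subject Classifications:** 49J40, 47H10, 52A55, 53C22

## 1. Introduction

Given a set $K$ and a bifunction $f:K\times K\to\mathbb R$, the equilibrium problem asks for a point $x\in K$ with $f(x,y)\ge0$ for all $y\in K$. Minimization, fixed point and Nash problems all take this form [4]. Existence theorems usually require convexity. A problem which is not convex in the linear sense may become geodesically convex for a well-chosen Riemannian metric [23], so one would like to know on which manifolds the existence theory survives.

The basic tool is the theorem of Knaster, Kuratowski and Mazurkiewicz [16]. Fan extended it to topological vector spaces in 1961 [10], and in 1984 he replaced the compactness of one value by a coercivity condition [11]. The 1961 theorem was carried over to Hadamard manifolds by Colao et al. [8]. It was carried over to Hadamard spaces by Niculescu and Rovenţa [19] and, without their extra assumption on hulls, by Kumam and Chaipunya [17]. In 2017, Rahimi, Farajzadeh and Vaezpour [21, Theorem 4] obtained the 1984 theorem on Hadamard manifolds of constant curvature $-1$. Their restriction to constant curvature is easily removed by applying [8] in large balls. In 2019, Park [20] placed convex sets with unique minimizing geodesics in the theory of KKM spaces. In 2021, Bento, Cruz Neto and Melo [2, Theorem 3.3] showed that on an $n$-dimensional Hadamard manifold the covering condition for $n+1$ points suffices, provided that all values are closed and *convex* and one of them is compact.

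All these nonlinear results assume that minimizing geodesics are unique, and the underlying set is then contractible. Li, Wang, López and Yao [18] treat equilibrium problems on general Riemannian manifolds by another method. They require a point joined to every other point by a unique minimizing geodesic in the set, which again forces contractibility.

In this paper we prove the following. Let $M$ be a complete $n$-dimensional Riemannian manifold with a continuous strictly convex function, and let $K\subseteq M$ be convex. Let $F(x)$, $x\in K$, be closed subsets of $M$ such that $co(A)\subseteq\bigcup_{x\in A}F(x)$ whenever $A\subseteq K$ has at most $n+1$ points. If $\bigcap_{x\in B}F(x)$ is bounded for some nonempty compact convex $B\subseteq K$, then $\bigcap_{x\in K}F(x)\ne\emptyset$. This is a case of Theorem 2, which holds for a larger class of sets that we call admissible.

The theorem advances the earlier results in two ways.

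First, it needs neither unique minimizing geodesics, nor contractibility, nor compact convex hulls. It applies to all complete noncompact manifolds of positive curvature, and to manifolds homotopy equivalent to any given connected closed manifold. It applies to the hyperbolic cusp, where closed-valued KKM maps can fail to have the finite intersection property. The cusp with its geodesic hulls is therefore not a KKM space. What replaces the compactness of hulls used in [21] is the fact that their closures in the one-point compactification are homotopically trivial (Theorem 1).

Second, the theorem is new on Hadamard manifolds, where it removes the convexity of the values from the result of [2]. This cannot be done by a Carathéodory theorem: on $H^2\times\mathbb R$, no fixed number of points in the covering condition implies the full condition. We also show that $n+1$ cannot be lowered in any manifold, and we prove a partial converse in nonpositive curvature (Theorem 3). Our setting is finite-dimensional and does not include the general Hadamard spaces of [17].

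Section 2 collects definitions and known results. In Section 3 we first study convex hulls. We then prove the KKM theorem, examine its hypotheses, and apply it to equilibrium and fixed point problems.

## 2. Preliminaries

Throughout, $M$ is a complete connected smooth Riemannian manifold without boundary, of dimension $n\ge1$ and with distance $d$. The open ball with centre $p$ and radius $r$ is $U(p,r)$. We write $M^+=M\cup\{\infty\}$ for the one-point compactification; if $M$ is compact, $\infty$ is isolated.

A *segment* is a minimizing geodesic $[0,1]\to M$. A *ray* is a unit speed geodesic $[0,\infty)\to M$ that minimizes between any two of its points. A *closed geodesic* is a nonconstant periodic geodesic.

**Definition 1.** *A set $C\subseteq M$ is convex if it contains every segment with ends in $C$. It is weakly convex if any two of its points are joined by at least one segment contained in $C$. The smallest convex set containing $A$ is denoted by $co(A)$. Its closure in $M$ is denoted by $[A]$, and its closure in $M^+$ by $\Gamma(A)$.*

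On a Hadamard manifold both notions are the usual convexity. In general, a segment which is the only one between its ends is a convex set. Note that $\Gamma(A)=[A]$ if $[A]$ is compact, and $\Gamma(A)=[A]\cup\{\infty\}$ otherwise.

**Definition 2.** *A function $h:C\to\mathbb R$ is convex (strictly convex) if $h\circ\gamma$ is convex (strictly convex) for every nonconstant geodesic $\gamma$ in $C$.*

**Definition 3.** *A nonempty space $X$ is homotopically trivial if, for every $k\ge0$, every continuous map $S^k\to X$ extends continuously to the closed $(k+1)$-ball.*

We use the following standard facts of Riemannian geometry.

**Proposition 1.** *[22].*

*(a) Closed bounded subsets of $M$ are compact, and any two points are joined by a segment. Every sequence of segments with ends in a bounded set has a subsequence converging uniformly to a segment.*

*(b) For every compact $C\subseteq M$ there is $\rho>0$ such that points $x,y\in C$ with $d(x,y)\le\rho$ are joined by a unique segment $t\mapsto\gamma(x,y;t)$, and $\gamma$ is continuous in $(x,y,t)$.*

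*(c) Every sufficiently small open or closed ball about a given point is convex. Two points of such a ball are joined by a unique segment, and $d(x,\cdot)^2$ is strictly convex on the ball for each $x$ in it.*

The next proposition expresses the fact that open subsets of $M$ have covering dimension at most $n$.

**Proposition 2.** *[9]. If $W_1,\dots,W_m\subseteq M$ are open, there are open sets $V_i\subseteq W_i$ with $\bigcup V_i=\bigcup W_i$ such that each point belongs to $V_i$ for at most $n+1$ indices $i$.*

Let $\Delta$ be the simplex with vertices $e_0,\dots,e_m$, and let $\Delta_I$ be the face spanned by the $e_i$ with $i\in I$.

**Proposition 3.** *[16]. If $E_0,\dots,E_m\subseteq\Delta$ are closed and $\Delta_I\subseteq\bigcup_{i\in I}E_i$ for every nonempty $I$, then $\bigcap_{i=0}^mE_i\ne\emptyset$.*

The last two propositions serve only to produce examples.

**Proposition 4.** *Let $M$ be noncompact. If its sectional curvature is nonnegative, it carries a continuous convex function with compact sublevel sets [7]. If its sectional curvature is positive, it carries a smooth strictly convex function [12].*

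**Proposition 5.** *[5], [6, Section 3]. Let $X$ be a Hadamard manifold with sectional curvature $\le-1$ and let $o\in X$. For an isometry $g$ put $\tau(g)=\lim_k d(o,g^ko)/k$.*

*(a) If $\tau(g)>0$, then $g$ translates a geodesic line.*

*(b) (Gromov) A group of isometries with unbounded orbits on which $\tau$ vanishes fixes a point at infinity.*

*(c) Busemann functions on $X$ are convex, $1$-Lipschitz, and unbounded on every ray.*

**Example 1.** On a Hadamard manifold, $d(o,\cdot)^2$ is strictly convex. For any complete connected Riemannian manifold $(N,g_N)$, the metric $g=dt^2+e^{2t}g_N$ on $\mathbb R\times N$ is complete and $\operatorname{Hess}e^t=e^tg$; see [3]. Hence $e^t$ is strictly convex, whatever the topology of $N$.

## 3. Main results

We begin with four lemmas which lead to a description of the topology of $\Gamma(A)$ for finite $A$. The KKM theorem will be deduced from this description.

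**Lemma 1.** *Let $A\subseteq M$ be finite and nonempty, and let $C=[A]$.*

*(a) $C$ is weakly convex.*

*(b) Every continuous convex function $h$ on $C$ satisfies $h\le\max_Ah$.*

*(c) If $C$ is not compact, every point of $C$ is the origin of a ray contained in $C$.*

*Proof.* For (a), approximate two points of $C$ by points of $co(A)$, join these by segments, and apply Proposition 1(a).

For (b), the set $\{x\in co(A):h(x)\le\max_Ah\}$ is convex and contains $A$. So it equals $co(A)$, and the bound extends to $C$ by continuity.

For (c), join the given point by segments in $C$ to a divergent sequence in $C$. A subsequence of the initial unit vectors converges, and the limit generates a ray in the closed set $C$. ◀

The next lemma is the classical Birkhoff–Lyusternik–Fet argument (see [15]), carried out inside a weakly convex set.

**Lemma 2.** *A nonempty compact weakly convex set $C$ containing no closed geodesic is homotopically trivial.*

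*Proof.* Take $\rho$ and $\gamma$ from Proposition 1(b). By weak convexity the segments $\gamma(x,y;\cdot)$ lie in $C$. Hence two continuous maps into $C$ at uniform distance at most $\rho$ are homotopic in $C$. As $C$ is path connected, it suffices to show that every continuous $f:S^k\to C$ with $k\ge1$ is null-homotopic.

Let $D$ be the closed unit ball of $\mathbb R^{k-1}$. View $S^k$ as $D\times\mathbb R/\mathbb Z$ with the circle over each point of $\partial D$ collapsed to a point. Choose $N\ge3$ so that $d(f(w,s),f(w,t))\le\rho/2$ whenever $|s-t|\le1/N$.

Let $\mathcal P$ be the compact space of polygons $x=(x_j)_{j\in\mathbb Z/N}\in C^N$ whose side lengths $\ell_j=d(x_j,x_{j+1})$ are at most $\rho$. A continuous map $q:D\to\mathcal P$ sending $\partial D$ to constant polygons defines a continuous map $\hat q:S^k\to C$ by
$$\hat q\big(w,(j+t)/N\big)=\gamma\big(q(w)_j,q(w)_{j+1};t\big),\qquad 0\le t\le1.$$
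We take $q(w)=(f(w,j/N))_j$. Then $\hat q$ is within $\rho$ of $f$, so it is homotopic to $f$.

For $0\le t\le1/2$ put $(R_tx)_j=\gamma(x_j,x_{j+1};t)$. The $j$-th side of $R_tx$ has length at most $(1-t)\ell_j+t\ell_{j+1}$. So $R_t$ is a homotopy of $\mathcal P$ which starts at the identity and fixes the constant polygons. Writing $R=R_{1/2}$, we see that $\widehat{R^mq}$ is homotopic to $f$ for every $m$.

Let $E(x)=\sum_j\ell_j^2$. Then
$$E(Rx)\le\sum_j\Big(\frac{\ell_j+\ell_{j+1}}2\Big)^2=E(x)-\frac14\sum_j(\ell_j-\ell_{j+1})^2 .$$
Suppose that $E(Rx)=E(x)>0$. Then all $\ell_j$ are equal and positive, and the path along $x$ between any two consecutive midpoints is minimizing. So the polygon has no corners and traces a closed geodesic in $C$, which is excluded.

Consequently $E-E\circ R$ has a positive lower bound on the compact set $\{E\ge\rho^2/N\}$, and it is nonnegative everywhere. For large $m$ we therefore have $E\circ R^m<\rho^2/N$ on all of $\mathcal P$. By the Cauchy–Schwarz inequality, every polygon $R^mq(w)$ then has perimeter less than $\rho$. Thus $\widehat{R^mq}$ is within $\rho$ of the map $(w,t)\mapsto(R^mq(w))_0$. That map factors through the contractible set $D$, so $f$ is null-homotopic. ◀

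A noncompact hull may have nontrivial topology even when there are no closed geodesics. We shall push such a hull to infinity along a convex function. Gradient flows of convex functions were used to study topology by Bishop and O'Neill [3]. Since neither our set nor our function is smooth, we use proximal steps instead. The inequalities (1) below are the usual slope estimates for such steps; compare [1, Section 3.1].

**Lemma 3.** *Let $C$ be nonempty, closed and weakly convex, and let $h:C\to\mathbb R$ be continuous, convex and without a minimum. Put*
$$s(x)=\sup_{y\in C\setminus\{x\}}\frac{h(x)-h(y)}{d(x,y)}\in(0,\infty].$$
*There are continuous maps $\lambda:C\to(0,\infty)$ and $\Psi:C\times[0,1]\to C$ with $\Psi(x,0)=x$ such that, for $0<t\le1$, the point $z=\Psi(x,t)$ differs from $x$ and*
$$s(z)\le\frac{d(x,z)}{t\lambda(x)}\le\frac{h(x)-h(z)}{d(x,z)}\le s(x).\tag{1}$$

*Proof.* For $p\in C$ choose $r=r_p>0$ so that Proposition 1(c) applies to $U(p,2r)$. Let $\omega<\infty$ be the oscillation of $h$ on $C\cap U(p,2r)$, and choose $\mu_p>0$ with $2\mu_p\omega<r^2$. For $x\in C\cap U(p,r)$ and $0<\mu<\mu_p$, consider
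$$\psi(y)=h(y)+\frac{d(x,y)^2}{2\mu},\qquad y\in C.$$
If $d(x,y)\ge r$, convexity along a segment in $C$ from $x$ to $y$ gives $h(y)-h(x)\ge-\omega\,d(x,y)/r$. Hence
$$\psi(y)-\psi(x)\ge d(x,y)\Big(\frac r{2\mu}-\frac\omega r\Big)>0 .$$
So $\psi$ attains its minimum over $C$, and all minimizers lie in $C\cap U(p,2r)$. This set is convex and $\psi$ is strictly convex on it. Thus there is exactly one minimizer $J(x,\mu)$, and it does not depend on $p$. Put $J(x,0)=x$.

The map $J$ is continuous at points with $\mu>0$, because the minimizers stay in a compact set and a limit of minimizers is a minimizer. It is continuous at points with $\mu=0$, because $\psi(J(x,\mu))\le\psi(x)$ gives $d(x,J(x,\mu))^2\le2\mu\omega$. So $J$ is continuous on the union of the relatively open sets $(C\cap U(p,r_p))\times[0,\mu_p)$.

Let $(\varphi_p)$ be a locally finite partition of unity on $C$ subordinate to the sets $C\cap U(p,r_p)$. Define
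$$\lambda=\tfrac12\sum_p\mu_p\varphi_p,\qquad \Psi(x,t)=J(x,t\lambda(x)).$$
For each $x$ there is $p$ with $\varphi_p(x)>0$ and $\lambda(x)<\mu_p$, so $\Psi$ is well defined and continuous.

To prove (1), put $\mu=t\lambda(x)$ and $\delta=d(x,z)$. Given $y\in C\setminus\{z\}$, let $y_\varepsilon$ be the point at distance $\varepsilon$ from $z$ on a segment in $C$ from $z$ to $y$. Convexity of $h$ and minimality of $z$ give
$$\frac{h(z)-h(y)}{d(z,y)}\le\frac{h(z)-h(y_\varepsilon)}{\varepsilon}\le\frac{d(x,y_\varepsilon)^2-\delta^2}{2\mu\varepsilon}.\tag{2}$$
Since $d(x,y_\varepsilon)\le\delta+\varepsilon$, letting $\varepsilon\to0$ gives $s(z)\le\delta/\mu$. In particular $\delta>0$. Now take $y=x$ in (2). Then $d(x,y_\varepsilon)=\delta-\varepsilon$, and letting $\varepsilon\to0$ gives the second inequality in (1). The third holds by the definition of $s$. ◀

**Lemma 4.** *Under the assumptions of Lemma 3, suppose also that $h$ is bounded above. Then the subspace $C\cup\{\infty\}$ of $M^+$ is contractible.*

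*Proof.* For $x\in C$ put $x_0=x$ and $x_{k+1}=\Psi(x_k,1)$. The formula
$$\Phi(x,k+t)=\Psi(x_k,t),\qquad k=0,1,\dots,\quad 0\le t\le1,$$
defines a continuous map $\Phi:C\times[0,\infty)\to C$ with $\Phi(x,0)=x$. We claim that $\Phi$ is proper.

Let $Z\subseteq C$ be nonempty and compact. For each $z\in Z$ there is $y\in C$ with $h(y)<h(z)$, and this $y$ gives a positive lower bound for $s$ near $z$. Hence $s\ge c$ on $Z$ for some $c>0$.

Suppose that $z=\Phi(x,k+t)\in Z$ with $0<t\le1$, and consider the chain $x_0,x_1,\dots,x_k,z$. By (1), $s$ does not increase along the chain, so $s\ge c$ at all of its points. By (1) again, consecutive points $u,v$ of the chain satisfy $h(u)-h(v)\ge c\,d(u,v)$. Summing, we get
$$\sum_{j<k}d(x_j,x_{j+1})+d(x_k,z)\le L:=\frac{\sup_Ch-\min_Zh}{c}.$$
So the whole chain lies in the compact set $Z'=\{u\in C:d(u,Z)\le L\}$.

Let $\lambda_0=\min_{Z'}\lambda>0$. The first inequality in (1) gives $d(x_j,x_{j+1})\ge c\lambda_0$ for $j<k$, whence $k\le L/(c\lambda_0)$. Therefore $\Phi^{-1}(Z)$ is a closed subset of $Z'\times[0,1+L/(c\lambda_0)]$, which proves the claim.

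Extend $\Phi$ to $(C\cup\{\infty\})\times[0,\infty]$ by giving it the value $\infty$ whenever one of its arguments is $\infty$. By properness the extension is continuous. It is a homotopy from the identity to a constant map. ◀

Lemmas 2 and 4 suggest the following class of sets.

**Definition 4.** *A nonempty convex set $K\subseteq M$ is admissible if every nonempty finite $A\subseteq K$ satisfies the following two conditions:*

*(A1) if $[A]$ is compact, it contains no closed geodesic;*

*(A2) if $[A]$ is not compact, it carries a continuous convex function without a minimum.*

The function in (A2) may depend on $A$.

**Proposition 6.** *Suppose that $M$ has no closed geodesic and carries a continuous convex function which is constant on no ray. Then every nonempty convex subset of $M$ is admissible. This applies in each of the following cases:*

*(a) $M$ carries a continuous strictly convex function;*

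*(b) $M$ has no closed geodesic and has sectional curvature $\ge0$;*

*(c) $M$ has no closed geodesic and has sectional curvature $\le-1$.*

*Proof.* Let $h$ be the given function. Condition (A1) is clear. Let $[A]$ be noncompact and let $p\in[A]$. By Lemma 1 there is a ray $\sigma$ in $[A]$ starting at $p$, and $h\circ\sigma$ is bounded above. A convex function on $[0,\infty)$ which is bounded above is nonincreasing. Since $h\circ\sigma$ is not constant, $p$ does not minimize $h$ on $[A]$. This proves (A2).

In case (a), the function is constant on no ray. There is no closed geodesic, since a periodic function cannot be strictly convex.

In case (b), use the function of Proposition 4. If $M$ is compact there are no rays, and $h=0$ will do.

In case (c), write $M=X/G$, where $X$ is the universal cover and $G$ is the deck group. If $G$ is trivial, case (a) applies. Otherwise $G$ has unbounded orbits, because a bounded orbit would give a fixed point [5]. A line translated by an element of $G$ would project to a closed geodesic, so $\tau=0$ on $G$. By Proposition 5, $G$ fixes a point at infinity. Let $b$ be a Busemann function of that point. For $g\in G$ we have $b\circ g=b+c_g$ with a constant $c_g$. Since $b$ is $1$-Lipschitz, $|c_g|\le\tau(g)=0$. So $b$ descends to a continuous convex function on $M$, which is constant on no ray by Proposition 5(c). ◀

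The following theorem plays the part that compactness of hulls plays in [21].

**Theorem 1.** *If $K$ is admissible, then $\Gamma(A)$ is homotopically trivial for every nonempty finite $A\subseteq K$.*

*Proof.* By Lemma 1(a), $[A]$ is weakly convex. If it is compact, apply Lemma 2. If it is not, the function in (A2) is bounded above by Lemma 1(b). Then $\Gamma(A)=[A]\cup\{\infty\}$ is contractible by Lemma 4. ◀

### 3.1. An extension of Fan's KKM theorem to admissible sets

**Definition 5.** *A map $F:K\to2^M$ is a $k$-KKM map if*
$$co(A)\subseteq\bigcup_{x\in A}F(x)$$
*for every nonempty $A\subseteq K$ with at most $k$ points. It is a KKM map if this holds for every $k$.*

We first treat finite families. The face-by-face construction in the proof is due to Horvath [13]; here it takes place in $M^+$. The compactness of $G_0$ cannot be omitted, as Example 2 will show.

**Lemma 5.** *Let $K$ be admissible and let $y_0,\dots,y_m\in K$, not necessarily distinct. Let $G_0,\dots,G_m\subseteq M$ be closed, with $G_0$ compact. Suppose that*
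$$co(\{y_i:i\in I\})\subseteq\bigcup_{i\in I}G_i\tag{3}$$
*for every nonempty $I\subseteq\{0,\dots,m\}$. Then $\bigcap_{i=0}^mG_i\ne\emptyset$.*

*Proof.* Put $\Gamma_I=\Gamma(\{y_i:i\in I\})$. These sets increase with $I$. We construct a continuous map $g:\Delta\to M^+$ with $g(\Delta_I)\subseteq\Gamma_I$ by induction on the dimension of the faces. Set $g(e_i)=y_i$. Once $g$ is defined on the proper faces of $\Delta_I$, it maps the sphere $\partial\Delta_I$ into $\Gamma_I$. By Theorem 1 it extends to a continuous map $\Delta_I\to\Gamma_I$.

Let $G_i^+$ be the closure of $G_i$ in $M^+$. Taking closures in (3) gives $\Gamma_I\subseteq\bigcup_{i\in I}G_i^+$. So Proposition 3 applies to the sets $g^{-1}(G_i^+)$, and there is a point $x\in\bigcap_iG_i^+$. Since $G_0$ is compact, $G_0^+=G_0$, and hence $x\ne\infty$. Therefore $x\in G_i^+\cap M=G_i$ for all $i$. ◀

We can now prove the main theorem. Covering dimension takes the place of Carathéodory's theorem, as it does in Ivanov's version of Helly's theorem [14].

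**Theorem 2.** *Let $M$ be a complete $n$-dimensional Riemannian manifold and let $K\subseteq M$ be admissible. Let $F:K\to2^M$ satisfy:*

*(i) every $F(x)$ is closed in $M$;*

*(ii) $F$ is an $(n+1)$-KKM map;*

*(iii) $\bigcap_{x\in B}F(x)$ is bounded for some nonempty compact convex set $B\subseteq K$.*

*Then*
$$\bigcap_{x\in K}F(x)\ne\emptyset .$$

*Proof.* Suppose that the intersection is empty. By (iii) there is an open ball $O$ containing both $B$ and $\bigcap_{x\in B}F(x)$. Let $Z$ be its closure, which is compact. Consider two kinds of open sets, each with a label in $K$:

- the sets $M\setminus F(b)$ with $b\in B$, labelled by $b$;
- the sets $O\setminus F(y)$ with $y\in K$, labelled by $y$.

The first kind covers $M\setminus O$, and the second kind covers $O$. Choose finitely many of these sets, $W_1,\dots,W_m$, which cover $Z$, and let $y_1,\dots,y_m$ be their labels. By Proposition 2 there are open sets $V_i\subseteq W_i$ covering $Z$ such that each point lies in $V_i$ for at most $n+1$ indices $i\in\{1,\dots,m\}$.

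Put $V_0=M\setminus Z$, choose any $y_0\in B$, and let $G_i=M\setminus V_i$ for $0\le i\le m$. Then $G_0=Z$ is compact and $\bigcap_{i=0}^mG_i=\emptyset$.

We check (3). Let $I$ be nonempty, put $A=\{y_i:i\in I\}$, and let $x\in\bigcap_{i\in I}V_i$. We must show that $x\notin co(A)$.

If $0\notin I$, then $I$ has at most $n+1$ elements. Moreover $x\notin F(y_i)$ for $i\in I$, because $V_i\subseteq W_i$. By (ii), $x\notin co(A)$.

If $0\in I$, then $x\notin Z$, so $x$ lies in no set of the second kind. Hence all the labels $y_i$, $i\in I$, belong to $B$. As $B$ is convex, $co(A)\subseteq B\subseteq Z$, and again $x\notin co(A)$.

Thus (3) holds, and Lemma 5 gives $\bigcap_iG_i\ne\emptyset$. This is a contradiction. ◀

**Corollary 1.** *In each of the cases (a), (b), (c) of Proposition 6, Theorem 2 holds for every nonempty convex $K\subseteq M$. In particular this is so on Hadamard manifolds, on complete noncompact manifolds of positive sectional curvature, and on the manifolds $\mathbb R\times N$ of Example 1.*

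*Proof.* Combine Theorem 2 with Propositions 4 and 6 and Example 1. ◀

**Remark 1.** Corollary 1 contains [21, Theorem 4]. It also contains [2, Theorem 3.3], as one sees by extending the map given there to all of $M$ with the value $M$. In these statements "closed" has to mean closed in $M$. Relative closedness is not enough: identify an open geodesic arc $K$ with $(0,1)$ and take $F(x)=[x,1)$.

**Remark 2.** Theorem 2 also holds, without admissibility, for a convex set $K$ in which any two points are joined by a unique segment. By Proposition 1(a) these segments depend continuously on their ends. So each $co(A)$ is contractible and can replace $\Gamma(A)$ in the proof of Lemma 5. We do not know whether the absence of closed geodesics in $M$ is by itself sufficient for Theorem 2.

The next example shows that Theorem 2 covers manifolds on which the classical KKM principle is false.

**Example 2.** Let $M=\mathbb R\times\mathbb R/\mathbb Z$ with the metric $dt^2+e^{2t}d\theta^2$. This is the hyperbolic cusp. It has curvature $-1$, and it is admissible by Example 1 and Proposition 6. For $i=0,1,2$ put
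$$y_i=(0,i/3),\qquad F(y_i)=(-\infty,0]\times\Big[\frac i3-\frac16,\ \frac i3+\frac16\Big],$$
and put $F(y)=M$ at all other points.

The coordinates $(\theta,e^{-t})$ identify the universal cover with the upper half-plane. There the distance between points of equal height increases with their horizontal separation. So for $i\ne j$ the segment from $y_i$ to $y_j$ is unique, and along it $\theta$ runs through the shorter arc between $i/3$ and $j/3$. Since $\{t\le0\}$ is convex, $F$ is a KKM map with closed values. However,
$$F(y_0)\cap F(y_1)\cap F(y_2)=\emptyset .$$
Thus the finite intersection property fails.

Taking $B=\{y_0,y_1,y_2\}$ shows that the convexity of $B$ in (iii) cannot be dropped. Moreover $[B]$ is not compact, since otherwise replacing each $F(y_i)$ by $F(y_i)\cap[B]$ would contradict Theorem 2.

The following two examples concern (ii). The first shows that $n+1$ cannot be replaced by $n$ in any manifold.

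**Example 3.** Take normal coordinates $x$ centred at a point $p\in M$. Let $v_0,\dots,v_n\in\mathbb R^n$ be unit vectors with $\sum v_j=0$ and $\langle v_i,v_j\rangle=-1/n$ for $i\ne j$. The functions $u_j(x)=\langle v_j,x\rangle+|x|^2$ have positive definite Riemannian Hessian at $p$. So they are strictly convex on a small compact convex ball $K$ about $p$, and $K$ is admissible.

Choose $0<\varepsilon<1/n$ with $y_i=\varepsilon v_i\in K$, and put
$$C_j=\{x\in K:u_j(x)\le\varepsilon^2-\varepsilon/n\}.$$
Each $C_j$ is compact and convex, and it contains $y_i$ for $i\ne j$. Since $\sum_ju_j\ge0$, the $C_j$ have no common point.

Put $F(y_i)=C_{i+1}$, with indices modulo $n+1$, and $F(y)=K$ elsewhere. Every nonempty proper subset $I$ of $\{0,\dots,n\}$ contains an index $i$ with $i+1\notin I$. For this $i$ we have $co(\{y_l:l\in I\})\subseteq F(y_i)$. So $F$ is an $n$-KKM map with compact values and empty intersection.

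**Example 4.** For every $k$ there is a $k$-KKM map on the Hadamard manifold $M=H^2\times\mathbb R$ which satisfies (i) and (iii) but is not a KKM map.

Put $m=k+1$. Use Fermi coordinates $(x,r)$ on $H^2$, with metric $\cosh^2r\,dx^2+dr^2$. For large $L$ let $v_i=(iL,0)$ for $0\le i\le m$, let $a_i=(iL,L)$ for $0\le i<m$, and let $a_m=v_m$. Put $w_m=a_m$, and for $i<m$ let $w_i$ be the midpoint of $a_i$ and $w_{i+1}$.

The triangle $a_iv_iv_{i+1}$ has a right angle at $v_i$ and legs of length $L$. The distance $\delta$ from $v_i$ to the midpoint of its hypotenuse satisfies
$$\cosh^2\delta=\frac{2\cosh^2L}{1+\cosh^2L}<2,$$
so $\delta<1$. Convexity of the distance gives $d(w_i,v_i)\le1+\frac12d(w_{i+1},v_{i+1})$. Hence $d(w_0,v_0)\le2$.

For $1\le l\le m$ let $\phi_l$ be $1/L$ times the distance to the half-plane $\{x\ge lL\}$. It is a convex function, and $\sinh(L\phi_l(x,r))=\cosh r\,\sinh(lL-x)$ for $x\le lL$. Set $\alpha_{li}=l-i+1$ for $i<l$ and $\alpha_{li}=0$ for $i\ge l$. As $L\to\infty$,
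$$\phi_l(a_i)\to\alpha_{li},\qquad\phi_l(w_0)\to l=\sum_{i<m}2^{-i-1}\alpha_{li}.\tag{4}$$
Put $z_i=\sum_l\alpha_{li}$, so that $z_m=0$. Let $p_i=(a_i,z_i)$ and $E=\{p_0,\dots,p_m\}$. Taking midpoints repeatedly shows that
$$q=\Big(w_0,\ \sum_{i<m}2^{-i-1}z_i\Big)\in co(E).$$

Fix $j<m$. The square matrix $(\alpha_{li})_{1\le l\le m,\ 0\le i<m}$ is triangular and invertible. So for a small $\varepsilon>0$ there are positive numbers $c_l$, close to $1$ and independent of $L$, such that $\sum_lc_l\alpha_{li}$ equals $z_i$ for $i\ne j$ and equals $z_j+\varepsilon$ for $i=j$. The function $u(w,z)=\sum_lc_l\phi_l(w)-z$ is convex on $M$. By (4), $u(p_i)\to0$ for $i\ne j$, while $u(q)\to2^{-j-1}\varepsilon$. By Lemma 1(b), $q\notin[E\setminus\{p_j\}]$ for large $L$.

Choose $L$ so that this holds for all $j<m$. Let $F(p)$ be the compact set $\bigcup_{j<m}[E\setminus\{p_j\}]$ for $p\in E$, and let $F(p)=M$ otherwise. A subset of $E$ with at most $k$ points omits some $p_j$ with $j<m$, so $F$ is a $k$-KKM map. It satisfies (i), and it satisfies (iii) with $B=\{p_0\}$. It is not a KKM map, because $q\in co(E)\setminus\bigcup_{p\in E}F(p)$.

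We next show that in nonpositive curvature, once (A2) is assumed, condition (A1) is necessary as well as sufficient.

**Theorem 3.** *Let $M$ be complete with nonpositive sectional curvature. Let $K\subseteq M$ be nonempty, closed and convex, and suppose that (A2) holds for all nonempty finite $A\subseteq K$. Then the following are equivalent:*

*(a) $K$ is admissible;*

*(b) every $F:K\to2^K$ satisfying (i)–(iii) of Theorem 2 has $\bigcap_{x\in K}F(x)\neq\emptyset$;*

*(c) every KKM map $F:K\to2^K$ with closed values, one of them compact, has $\bigcap_{x\in K}F(x)\neq\emptyset$.*

*Proof.* Theorem 2 gives (a)$\Rightarrow$(b), and taking a point for $B$ gives (b)$\Rightarrow$(c). Suppose that (a) fails. Then for some finite $A\subseteq K$ the set $C=[A]$ is compact and contains a closed geodesic. We construct a map violating (c).

Call a loop essential if it is not null-homotopic in $M$. By the Cartan–Hadamard theorem, closed geodesics are essential. Uniformly close loops in $C$ are homotopic by Proposition 1(b). So the Arzelà–Ascoli theorem gives a shortest essential loop in $C$, say $c:\mathbb R/\ell\mathbb Z\to C$ with unit speed and $\ell>0$. Every shortest essential loop in $C$ is a closed geodesic. Indeed, replacing a short arc by the segment with the same ends keeps the loop in $C$ and preserves its homotopy class.

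Let $0<v-u<\ell$, and let $\sigma$ be a segment in $C$ from $c(u)$ to $c(v)$. It is no longer than either of the two arcs into which $u$ and $v$ cut $c$. With these arcs it forms two loops of length at most $\ell$, and at least one of them is essential. That loop is then a closed geodesic of length $\ell$ sharing an arc with $c$. So it coincides with $c$, and $\sigma$ is the other arc. It follows that the image $S$ of $c$ is an embedded circle and that
$$\text{every segment in $C$ with ends on $S$ is a shortest arc of $S$ between its ends.}\tag{5}$$

Let $T$ be a thin open tubular neighbourhood of $S$, with projection $\pi:T\to S$. On $T$ the function $d(\cdot,S)$ lifts locally to the distance from a geodesic line in the universal cover, so it is convex on $T$. Put
$$D=\{x\in co(A):d(x,S)<\varepsilon\}.$$
Segments with ends in $D$ lie in $co(A)\subseteq C$. By (5) and Proposition 1(a), for small $\varepsilon$ they all lie in $T$, and also $\overline D\subseteq T$. By convexity of $d(\cdot,S)$ these segments then lie in $D$. So $D$ is convex.

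For $i=0,1,2$ let $I_i$ be the closed arc of $S$ of length $\ell/3$ centred at $c(i\ell/3)$. Choose $y_i\in D$ close to $c(i\ell/3)$, which is possible since $co(A)$ is dense in $C$. If the $y_i$ are close enough, then $\pi(y_i)\in I_i$. Moreover, by (5) and Proposition 1(a), for $i\ne j$ every segment from $y_i$ to $y_j$ is uniformly close to the shorter arc from $c(i\ell/3)$ to $c(j\ell/3)$. Hence $\pi$ maps it into $I_i\cup I_j$. Two such segments are close to each other, so they are homotopic with fixed ends and therefore equal by the Cartan–Hadamard theorem. Thus $co(\{y_i,y_j\})$ is a single segment.

Define $F(y_i)=\overline D\cap\pi^{-1}(I_i)$, and $F(y)=K$ at all other points of $K$. By the preceding paragraph and the convexity of $D$, this is a KKM map. The three sets $F(y_i)$ are compact, and they have no common point since $I_0\cap I_1\cap I_2=\emptyset$. So (c) fails. ◀

In particular, Theorem 2 fails when $K$ is a shortest closed geodesic of a flat cylinder, or of the hyperbolic cylinder $dr^2+\cosh^2r\,d\theta^2$. So the absence of closed geodesics cannot be omitted from cases (b) and (c) in Corollary 1.

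We now turn to the equilibrium problem.

**Theorem 4.** *Let $K$ be a closed admissible subset of a complete $n$-dimensional Riemannian manifold. Let $f:K\times K\to\mathbb R$ satisfy:*

*(i) $\max_{y\in A}f(x,y)\ge0$ whenever $A\subseteq K$ has at most $n+1$ points and $x\in co(A)$;*

*(ii) $f(\cdot,y)$ is upper semicontinuous for each $y\in K$;*

*(iii) there are a nonempty compact convex set $B\subseteq K$ and a bounded set $S\subseteq K$ such that every $x\in K\setminus S$ has some $y\in B$ with $f(x,y)<0$.*

*Then there is $x_0\in S$ with $f(x_0,y)\ge0$ for all $y\in K$.*

*Proof.* Put $F(y)=\{x\in K:f(x,y)\ge0\}$. These sets are closed in $M$, by (ii) and the closedness of $K$. Condition (i) says that $F$ is an $(n+1)$-KKM map, and (iii) says that $\bigcap_{y\in B}F(y)\subseteq S$. Theorem 2 gives a point $x_0\in\bigcap_{y\in K}F(y)\subseteq S$. ◀

Condition (i) holds if $f(x,x)\ge0$ and $\{y\in K:f(x,y)<0\}$ is convex for every $x\in K$. So, for closed $K$, Theorem 4 contains [21, Theorem 5].

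Finally, we apply Theorem 4 to obtain a fixed point theorem of Fan–Browder type.

**Theorem 5.** *Let $K$ be as in Theorem 4. Let $T:K\to2^K$ have nonempty values, and let $\{x\in K:y\in T(x)\}$ be open in $K$ for each $y\in K$. Suppose that some nonempty compact convex $B\subseteq K$ meets $T(x)$ for all $x$ outside a bounded subset of $K$. Then some $x_0\in K$ lies in the convex hull of at most $n+1$ points of $T(x_0)$. In particular, if $T$ has convex values, then $x_0\in T(x_0)$.*

*Proof.* Put $f(x,y)=-1$ if $y\in T(x)$, and $f(x,y)=0$ otherwise. Then $f$ satisfies (ii) and (iii) of Theorem 4. If the conclusion were false, $f$ would also satisfy (i). Theorem 4 would then give a point $x_0$ with $T(x_0)=\emptyset$, contrary to the hypothesis. ◀
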